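# A Short Proof of the Optimal Decay Rate in Covariance Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** An associative memory that never stops learning has to forget. Akaho (1992) gave formulas for the best rate of weight decay and for the resulting capacity. This paper proves his theorem rigorously, after correcting a factor 2, from one expansion of a moment generating function. The argument determines the capacity at every decay rate and also yields the higher order terms.

## 1 Introduction

This paper concerns the number of recent patterns that a network with decaying weights recalls without error.

Fast decay erases a pattern quickly, while slow decay leaves much interference from older patterns. Akaho [1] located the best compromise. His derivation first bounds the capacity from both sides, then evaluates the expected number of errors by exponential integrals, and finally solves for the capacity. Two steps are not justified there: the central limit theorem is applied far out in the tail, and different errors are treated as independent.

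We replace this route by a single estimate, for the probability that one or two given components are recalled wrongly. The theorem then follows from the inequalities of Markov and Chebyshev. Apart from these, we quote only Bernstein's inequality, Fourier inversion and the usual normal tail estimates. The constants printed in [1] are off by a factor 2, owing to a slip in a variance, so we prove the theorem with the correct ones.

Section 2 describes the model. Sections 3 and 4 state the main theorem and the estimate behind it. Section 5 contains the proofs.

## 2 Associative memory model

For unbiased patterns without decay, McEliece et al. [6] obtained the capacity $n/(4\log n)$ by counting unstable components. Bovier explained why the central limit theorem does not suffice for such results [2], and proved sharp upper bounds in that model by negative association [3]. The following model, which allows decay and sparse coding, is that of [1].

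There are $n$ neurons. The pattern of age $\mu=0,1,2,\dots$ has components $s_i^\mu$, all independent, equal to $1-a$ with probability $a$ and to $-a$ otherwise. Put
$$
v=a(1-a),\qquad d=-\log_n a,\qquad \ell=\log n .
$$
Each component has mean $0$ and variance $v$. For a decay rate $\lambda=1-\varepsilon\in(0,1)$, the weights are
$$
w_{ij}=\sum_{\mu\ge0}\lambda^\mu s_i^\mu s_j^\mu\quad(i\ne j),\qquad w_{ii}=0 .
$$
When pattern $m$ is presented, neuron $i$ outputs $1-a$ if
$$
I_i^m=\sum_j w_{ij}s_j^m-nh_m
$$
is nonnegative, and $-a$ otherwise. The threshold is the midpoint $h_m=\lambda^m v(\tfrac12-a)$ chosen in [1, eq. (26)]. The component $(i,m)$ is *wrong* if the output differs from $s_i^m$. A pattern is *stored* if it has no wrong component.

The activity $a$ may depend on $n$. We assume that
$$
(\log n)^{30}/n\le a\le a_0 \tag{1}
$$
for a constant $a_0<1$. This includes every constant activity, and $a=n^{-d}$ for every fixed $0<d<1$. All limits are taken as $n\to\infty$.

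## 3 Memory capacity and optimal decay rate

The capacity $M(\varepsilon)$ is the largest $M$ such that the patterns of ages $0,\dots,M-1$ are all stored.

**Theorem 1** *The optimal decay rate and the optimal capacity are asymptotically*
$$
1-\varepsilon_{\rm opt}=1-\frac{4e(2+d)a(1-a)\log n}{n},\qquad
M_{\rm opt}=\frac1{2\varepsilon_{\rm opt}}=\frac{n}{8e(2+d)a(1-a)\log n}.
$$
*More precisely, for every sequence $\varepsilon=\varepsilon_n\in(0,1)$,*
$$
\frac{M(\varepsilon)}{M_{\rm opt}}-g\Big(\frac{\varepsilon}{\varepsilon_{\rm opt}}\Big)\to0
\ \text{ in probability},\qquad
g(u)=\max\Big\{0,\frac{1+\log u}{u}\Big\}. \tag{2}
$$

The function $g$ rises to $g(1)=1$ and then falls. Thus no rate beats $M_{\rm opt}$ asymptotically, and this value is reached exactly when $\varepsilon\sim\varepsilon_{\rm opt}$. For $a=1/2$ it is $n/(4e\log n)$, which is $1/e$ times the capacity without decay.

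**The factor 2.** Theorem 1 of [1] has $8e$ and $16e$ in place of $4e$ and $8e$. Its equations (21) and (22) compute the noise variance with $\sum\lambda^\mu=1/\varepsilon$, where $\sum\lambda^{2\mu}\sim1/(2\varepsilon)$ is needed. By (2), the printed rate gives the capacity $g(2)M_{\rm opt}\approx0.85M_{\rm opt}$. This is neither optimal nor equal to the printed capacity $M_{\rm opt}/2$.

**The range of $a$.** No range is stated in [1], but a lower bound on $a$ is necessary. Suppose that $a\le\ell/n$, with $d$ bounded. Let pattern $m$ have $i$ as its only active neuron, and let an older pattern $m'$ have none. Since $w_{ii}=0$ and $h_{m'}<h_m$, we have $I_i^{m'}>I_i^m$, so the two cannot both be stored. Patterns of these kinds occur with probabilities at least $(1-o(1))a$ and $(1-o(1))/n$. Hence $\mathbb E M(\varepsilon)=O(1/a+n)=o(M_{\rm opt})$ for every $\varepsilon$.

In particular, (1) covers every fixed exponent $d$ for which the formula is true. We make no claim when $\ell<na<\ell^{30}$.

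## 4 Recall of one and two components

Let $\Phi(x)$ be the probability that a standard normal variable exceeds $x$. The signal-to-noise ratio $x_m>0$ at age $m$ is defined by
$$
\frac{x_m^2}{2}=\frac{n(1-\lambda^2)\lambda^{2m}}{8v}. \tag{3}
$$
The next theorem says that errors have Gaussian probabilities and are almost independent in pairs.

**Theorem 2** *Let $r=1$ or $2$. Uniformly over $\varepsilon\le v\ell^3/n$ and distinct components $(i_p,m_p)$, $1\le p\le r$,*
$$
\mathbb P(\text{all $r$ components are wrong})
=\big(1+O(1/\ell)\big)\prod_{p=1}^r\Phi(x_{m_p})+O(n^{-10}).
$$

## 5 Proof of theorems

We first dispose of the values of $\varepsilon$ excluded from Theorem 2.

**Lemma 1** *Fix $\eta>0$. If $\varepsilon>v\ell^3/n$, the number of wrong components of age below $\eta M_{\rm opt}$ tends to infinity in probability.*

*Proof.* Put $H=\lfloor\eta M_{\rm opt}/2\rfloor$, and let $w'_{ij}$ be the part of $w_{ij}$ due to ages below $H$. Since $\varepsilon H$ is at least of order $\ell^2$, for $m\ge H$ the sum $J_m=\sum_jw'_{1j}s_j^m$ differs from $I_1^m$ by at most $2n\lambda^H/\varepsilon=o(v)$.

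Both values of a pattern component have probability at least $v$ and modulus at least $v$. Given everything except $s_2^0,\dots,s_n^0$, the weights $w'_{1j}$, $j\ge2$, are independent, and each has two possible values at least $v$ apart. So, except with probability at most $(1-v)^{n-1}\to0$, some $j$ has $|w'_{1j}|\ge v/2$. Condition on patterns of ages below $H$ for which this holds.

For $m\ge H$, whatever the other components, one value of $s_j^m$ makes $|J_m|\ge v/4$. One value of $s_1^m$ then has the sign opposite to $J_m$, which makes $(1,m)$ wrong. The ages $H\le m<2H$ thus give independent trials, each producing an error with probability at least $v^2$. Finally $v^2H\asymp nv/\ell\to\infty$. □

*Proof of Theorem 2.* Put $\gamma=\sqrt{1-\lambda^2}/v$, so that $x_m=\gamma\lambda^m\sqrt{nv}/2$. By (1), both $\gamma$ and $\ell/\sqrt{nv}$ are $O(\ell^{-13})$.

*Signal and noise.* Let $S$ be the set of the one or two ages $m_p$. Bernstein's inequality says that a sum of independent centred variables bounded by $1$, with variance at most $V$, exceeds $t$ in modulus with probability at most $2e^{-t^2/(2V+2t/3)}$. Take $V=nv$. Outside an event of probability $O(e^{-\ell^2/3})$,
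$$
\sum_j s_j^ms_j^{m'}=nv\,\mathbf 1_{m=m'}+O(\ell\sqrt{nv})\qquad(m,m'\in S). \tag{4}
$$
Omitting one index $j$ does not affect (4). From now on we condition on patterns of ages in $S$ satisfying (4). All estimates are uniform in these patterns.

For $(i,m)=(i_p,m_p)$, let $\tau_p$ be the sign of $s_i^m$, and put
$$
U_p^\mu=-\frac{\tau_p}{\sqrt{nv}}\,s_i^\mu\sum_{j\ne i}s_j^\mu s_j^m,
\qquad X_p=\gamma\sum_{\mu\notin S}\lambda^\mu U_p^\mu .
$$
Since $s_i^m-(\frac12-a)=\tau_p/2$, equation (4) gives
$$
\frac{\gamma}{\sqrt{nv}}\,\tau_pI_i^m=x_m-X_p+O(\ell^{-12}). \tag{5}
$$
The component is wrong if (5) is negative, and correct if it is positive.

*The moment generating function.* The vectors $U^\mu\in\mathbb R^r$, $\mu\notin S$, are independent copies of a bounded centred vector $U$. The products $s_i^\mu s_j^\mu$ belonging to different unordered pairs $\{i,j\}$ are orthogonal, and each has variance $v^2$. Therefore
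$$
\mathbb E\,U_pU_q=v^2\big(\mathbf 1_{p=q}+O(\ell^{-13})\big).
$$
Indeed, this follows from (4) when $i_p=i_q$, and otherwise the two sums share only the pair $\{i_p,i_q\}$.

A pattern component $s$ satisfies $\mathbb Ee^{cs}\le1+vc^2\le e^{vc^2}$ for $|c|\le1$. Averaging first over the $s_j^\mu$ with $j\ne i$, and using $\sum_j(s_j^m)^2\le2nv$, we get
$$
\mathbb E\cosh U_p\le\mathbb Ee^{2vs^2}\le\mathbb E(1+4vs^2)=1+4v^2 .
$$
As $|x|^3e^{|x|/2}=O(\cosh x-1)$ on $\mathbb R$, it follows that $\mathbb E|U_p|^3e^{|U_p|/2}=O(v^2)$. Taylor's formula now gives, for small $\zeta\in\mathbb C^r$,
$$
\log\mathbb Ee^{\zeta\cdot U}=\tfrac12v^2\,\zeta\cdot\zeta+O\big(v^2|\zeta|^2(\ell^{-13}+|\zeta|)\big),
$$
where the dot product is bilinear. Take $\zeta=\gamma\lambda^\mu z$ with $|z|\le2\ell^4$, so that $|\zeta|=O(\ell^{-9})$, and sum over $\mu\notin S$. Since $v^2\gamma^2\sum_{\mu\notin S}\lambda^{2\mu}=1-O(\gamma^2)$, we obtain
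$$
\mathbb Ee^{z\cdot X}=\big(1+O(1/\ell)\big)e^{z\cdot z/2}
\qquad(z\in\mathbb C^r,\ |z|\le2\ell^4). \tag{6}
$$

*Inversion.* Let $G$ be an independent standard normal vector, and put $Y=\sqrt{1-\ell^{-6}}\,X+\ell^{-3}G$. Then $Y$ also satisfies (6). Fourier inversion, applied after tilting by $e^{y\cdot Y}$, gives its density:
$$
f(y)=(2\pi)^{-r}\int_{\mathbb R^r}e^{-(y+\mathrm it)\cdot y}\;\mathbb Ee^{(y+\mathrm it)\cdot Y}\,dt .
$$
Let $y\in[-\ell,\ell]^r$. For $|t|\le\ell^4$, the integrand is $(1+O(1/\ell))e^{-|y|^2/2-|t|^2/2}$. For every $t$, the factor coming from $G$ bounds its modulus by
$$
e^{-|y|^2}\,\mathbb Ee^{y\cdot Y}\,e^{-|t|^2/(2\ell^6)} ,
$$
so the region $|t|>\ell^4$ contributes only $O(\ell^6e^{-\ell^2/2})e^{-|y|^2/2}$. Hence on this cube $f$ is $1+O(1/\ell)$ times the standard normal density.

By (6) and Markov's inequality for $e^{\pm\ell X_p}$, and likewise for $Y$ and $G$, all three vectors lie in the cube except with probability $O(e^{-\ell^2/2})$. When they do, (5) differs from $x_m-Y_p$ by less than $2\ell^{-2}$. The required probability therefore lies between the two quantities
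$$
\big(1+O(1/\ell)\big)\prod_p\Phi(x_{m_p}\pm2\ell^{-2})+O(n^{-10}).
$$
The shifts can be dropped. For $x\le\ell$ this follows from $(\log\Phi)'(x)=O(1+|x|)$, and for $x>\ell$ the tails are $O(n^{-10})$. □

*Proof of Theorem 1.* Put $u=\varepsilon/\varepsilon_{\rm opt}$ and $L=(2+d)\ell$. If $\varepsilon>v\ell^3/n$, then $g(u)\to0$ and Lemma 1 gives (2). By splitting the sequence, we may assume $\varepsilon\le v\ell^3/n$.

For a set $A$ of ages at most $2M_{\rm opt}$, let $Z$ count the wrong components with age in $A$, and put $Q=n\sum_{m\in A}\Phi(x_m)$. There are $O(n^3)$ components involved, so Theorem 2 gives
$$
\mathbb EZ=(1+o(1))Q+o(1),\qquad \mathbb EZ(Z-1)\le(1+o(1))Q^2+o(1).
$$
By the inequalities of Markov and Chebyshev, with probability tending to one, $Z=0$ if $Q\to0$ and $Z>0$ if $Q\to\infty$.

For $m=tM_{\rm opt}$ with $0\le t\le2$, equation (3) reads
$$
\frac{x_m^2}2=\big(1+O(\ell^5/n)\big)\frac{n\varepsilon}{4v}e^{-2\varepsilon m}
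=(1+o(1))\,L\,ue^{1-ut}. \tag{7}
$$
Also $nM_{\rm opt}\asymp e^L/L$, and $\Phi(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$. It remains to compare $ue^{1-ut}$ with $1$. Fix $0<\eta<1$.

- Let $A$ be the ages with $t\le g(u)-\eta$. If there are any, then $u>1/e$ and $ue^{1-ut}\ge e^{u\eta}\ge e^{\eta/e}>1$. Thus $Q\to0$.
- Let $A$ be the ages with $g(u)+\eta/2\le t\le g(u)+\eta$. Then $ue^{1-ut}\le\min\{eu,e^{-u\eta/2}\}$, which is at most a constant below $1$. Thus $Q\to\infty$.

So $|M(\varepsilon)/M_{\rm opt}-g(u)|\le\eta$ with probability tending to one. □

This completes the proof of the main theorem. Theorem 4 of [1] refines it under the criterion that the expected number of errors is at most a constant. That refinement also follows from Theorem 2, with the same correction, by a calculation modelled on the one in [1].

**Theorem 3** *Let $R(\varepsilon,M)$ be the expected number of wrong components of age below $M$. Fix $\delta>0$, and choose $(\varepsilon,M)$ with $M$ as large as possible subject to $R(\varepsilon,M)\le\delta$. Then*
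$$
M=\frac{n}{8evK},\qquad \varepsilon=\frac{4ev\,(K+O(1))}{n},
$$
*where*
$$
K=(2+d)\log n-\tfrac52\log\log n-\log\big\{16e\sqrt\pi\,(2+d)^{5/2}(1-a)\delta\big\}+o(1).
$$

*Proof.* The preceding proof shows that the expected number of errors tends to $0$ up to age $(g(u)-\eta)M_{\rm opt}$, and to infinity up to age $(g(u)+\eta)M_{\rm opt}$. Hence the optimal pair has $M\sim M_{\rm opt}$ and $\varepsilon\sim\varepsilon_{\rm opt}$.

For any pair with these asymptotics, put $K=n/(8evM)\sim L$, $b=2\varepsilon M\to1$ and $y_m=x_m^2/2$. By (7), $y_0\sim eK$ and $y_M=Kbe^{1-b}+O(1/\ell)$. For $m\le M$,
$$
\Phi(x_m)=\big(1+O(1/\ell)\big)\frac{e^{-y_m}}{\sqrt{4\pi y_m}},\qquad
y_m-y_{m+1}=(1-\lambda^2)y_m=O(\ell^2/n).
$$
By Theorem 2, up to factors $1+O(1/\ell)$,
$$
R(\varepsilon,M)\simeq\frac n{2\varepsilon}\int_{y_M}^{y_0}\frac{e^{-y}\,dy}{\sqrt{4\pi}\,y^{3/2}}
\simeq\frac{n\,e^{-y_M}}{4\sqrt\pi\,\varepsilon\,y_M^{3/2}} .
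$$
The additive error $O(n^{-7})$ is absorbed because the right side is $n^{o(1)}$. Taking logarithms,
$$
\log R(\varepsilon,M)=F(M)+K(1-be^{1-b})+O(|b-1|+1/\ell), \tag{8}
$$
where $F(M)=\log\frac{n^2}{16e\sqrt\pi\,v}-K-\frac52\log K$.

Now take the optimal pair. Maximality gives $R\big(\frac1{2(M+1)},M+1\big)>\delta$. Since $F(M+1)-F(M)=O(1/\ell)$, equation (8) implies $F(M)\ge\log\delta-O(1/\ell)$. Combining this with $R(\varepsilon,M)\le\delta$ and $1-be^{1-b}\sim(b-1)^2/2$, we find
$$
\ell(b-1)^2=O(|b-1|+1/\ell).
$$
Thus $b=1+O(1/\ell)$, and then $F(M)=\log\delta+O(1/\ell)$. As $K\sim(2+d)\ell$, these are the stated formulas. □

## 6 Conclusion

The optimal decay rate is governed by one comparison, between the exponent $Lue^{1-ut}$ of a single error and the logarithm $L$ of the number of components. Approximate independence in pairs is enough to make this comparison a proof.

The splitting into signal and noise, the threshold and the form of the answer are due to Akaho [1]. Counting unstable components goes back to McEliece et al. [6]. Inverting a tilted generating function is the classical method of Cramér and Richter [4, 8]. Mézard et al. [7] and Karandashev et al. [5] studied geometrically decaying weights by the methods of statistical physics. They allow a small fraction of errors and find capacities linear in $n$. For exact recall with decay, we know of no earlier rigorous proof.
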